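# Storage and Cycle Length of Near-Optimal Policies in Generalized Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants in the exponent, the worst-case storage and cycle length needed to approximate the generalized joint replenishment problem. For $n\ge 8$ and $m\ge10^4$, we construct an instance with at most $n$ items in which every policy within a factor $1+1/m$ of optimal stockpiles $\binom{n+m}{n}^{\Omega(1)}$ truckloads, although demand is constant. Conversely, every instance has a policy of this accuracy that partitions the items and repeats a cycle of $\binom{n+m}{n}^{O(1)}$ replenishments on each part. The lower bound uses general monotone ordering costs, and submodular costs suffice when $n\le m$. For fixed $n\ge8$, inventory routing in the rectilinear plane can require $\Omega(m^{\lfloor (n-5)/3\rfloor})$ truckloads.

**Keywords.** Joint replenishment, inventory routing, storage capacity, cyclic schedule, lower bound.

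## 1 Introduction

*How many parts to make at once.* –Title of Harris (1913)

For one item with constant demand, the answer to this question also describes the whole policy: repeat one order forever, and provide room for that order. Much of multi-item inventory theory asks how well similarly simple policies perform. Without capacities, power-of-two policies come within about 2% of optimal for major/minor costs (Roundy, 1985) and submodular costs (Federgruen and Zheng, 1992). Segev (2023) reaches any prescribed accuracy for major/minor costs. With capacitated vehicles, Anily and Federgruen (1990) and Chan et al. (1998) analyze policies that partition the customers.

The closest work to ours is Adelman and Klabjan (2005), whose model allows monotone ordering costs, storage limits, and a vehicle capacity. They prove that inventories can be bounded without loss and that cyclic schedules come arbitrarily close to optimal. They also ask whether an optimal policy can always be formed from independent cyclic schedules on a partition of the items. Their inventory bound depends on the numerical data, and they give no bound on cycle length. Exact versions of related perpetual scheduling problems are PSPACE-complete (Ho and Ouaknine, 2015; Fotakis et al., 2026), but this does not say how much stock an approximate policy needs.

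We ask how far the two structural results can be made independent of the data. Our main contributions are the following.

- We show that accuracy $1+1/m$ with $n$ items can require $\binom{n+m}{n}^{\Omega(1)}$ truckloads of storage, for $n\ge8$ and $m\ge10^4$. This applies to all policies, cyclic or not.
- We show that independent cyclic schedules of length $\binom{n+m}{n}^{O(1)}$ always achieve this accuracy. This settles the approximate form of the partition question. We do not address its exact form.

To our knowledge, neither bound was previously available. The construction has two further consequences.

- Exponential storage can be necessary with submodular costs, and with traveling salesman costs in the rectilinear plane.
- The inventory bound of Adelman and Klabjan, which is quadratic in the economic order quantity, has the right order.

### 1.1 Storage and the Classical EOQ Problem

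An item with demand rate $\lambda$, holding cost $h$, and ordering cost $C$ has economic order quantity $Q=\sqrt{2\lambda C/h}$. Managed alone with trucks of capacity $\overline A$, it never needs more than $\min\{Q,\overline A\}$ units. When other items are present and the item has no storage limit, Proposition 1 of Adelman and Klabjan (2005) gives the bound

$$\max\{2Q,\;4Q^2/\overline A\}.\tag{1}$$

Here is the informal reason that the second term is needed. A central customer needs a small delivery every day. A left and a right customer each need one every second day. The side customers can be served on the same day or on alternate days, and changing between these two modes wastes a trip.

Now add bulk demand on both sides. Choose it so that the first mode supplies too little truck space and the second supplies too much. The best policy alternates between the modes in long seasons and stores the surplus.

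We make the seasons exponentially long by repeating the three customers at slower and slower time scales. Adjacent scales save money by using the same mode, so a change of mode must reach the slowest scale.

### 1.2 Outline

Section 2 states the model and the theorems. Section 3 gives the construction, and Section 4 proves the upper bound. Section 5 combines them and returns to (1).

## 2 Problem Description

Item $i$ is consumed at rate $\lambda_i>0$, has holding cost $h_i\ge0$, and has storage limit $0<\overline X_i\le\infty$. We require $h_i>0$ or $\overline X_i<\infty$. A replenishment delivers at most $\overline A\le\infty$ units in total, instantaneously, to a nonempty set $I$ of items. It costs $C_I>0$, where $C_I$ is nondecreasing in $I$. We write $C_i=C_{\{i\}}$.

Several replenishments may occur at one instant, in which case we fix an order among them. Shortages are forbidden. The minimum long-run average ordering and holding cost is $J^*$.

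A *cyclic schedule* is a feasible periodic plan with finitely many replenishments per period. That number is its *length*. We use one earlier result.

**Fact** (Adelman and Klabjan, 2005, Theorems 1 and 4). *The value $J^*$ is attained, does not depend on the initial inventories, and is the infimum of the average costs of cyclic schedules.*

For $\overline A<\infty$, let $J^*(K)$ be the optimal cost when each $\overline X_i$ is replaced by $\min\{\overline X_i,K\overline A\}$. For positive integers $n$ and $m$, define two worst-case quantities over instances with at most $n$ items.

- $K(n,m)$ is the infimum of those $K$ for which $J^*(K)\le(1+1/m)J^*$ in every instance with $\overline A<\infty$.
- $N(n,m)$ is the least $N$ for which every instance has a partition of the items, and a cyclic schedule of length at most $N$ on each part, with total average cost at most $(1+1/m)J^*$.

In a cyclic schedule, each inventory can be lowered by a constant until its minimum is zero. It then never exceeds the amount delivered in one period. Hence

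$$K(n,m)\le N(n,m).\tag{2}$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge8$ and $m\ge10^4$,*

$$\binom{n+m}{n}^{c_1}\le K(n,m)\le N(n,m)\le\binom{n+m}{n}^{c_2}.$$

*The upper bound holds for all $n,m\ge1$. When $n\le m$, the lower bound holds even among instances with submodular costs.*

With $\epsilon=1/m$ in this range, both quantities are $\epsilon^{-\Theta(n)}$ for fixed $n$, and $n^{\Theta(1/\epsilon)}$ for fixed $\epsilon$. The lower bound comes from the following examples.

**Theorem 2.** *Let $d\ge1$ and let $R\ge3$ be odd. For each row of Table 1 there is an instance with rational data and $\overline A=1$ such that*

$$J^*(R^d)>\Big(1+\frac{\gamma}{1000d}\Big)J^*.$$

Table 1: The three families of instances.

| Case | Ordering costs | Items | $\gamma$ | Restriction |
|---|---|---|---|---|
| (a) | submodular | $3d+5$ | $1/R$ | none |
| (b) | rectilinear tours in the plane | $3d+5$ | $1/R$ | $R\ge300d$ |
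| (c) | subadditive | $3d+5+2dR$ | $1$ | none |

## 3 Instances That Require Large Inventories

### 3.1 Formulation

For $0\le j\le d$, put $T_j=R^j$ and $F_j=T_0+\dots+T_j$, so that $F_j\le\frac32T_j$. Put $F_{-1}=0$, $\eta=1/1000$, and $\Lambda=3600T_d/\gamma$.

There are two *bulk* items, $l_*$ and $r_*$. Each has unlimited storage, holding cost $h=\gamma/(600\Lambda)$, and demand rate $\lambda/2$, where $\lambda=\frac34(1-\eta)$.

All other items are *small*. They have zero holding costs and equal storage limits that sum to $\eta$. We specify the demand of a small item through its *lifetime* $\overline X_i/\lambda_i$. At each level $j=0,\dots,d$ there is an item $z_j$ with lifetime $T_j$, and there are items $l_j,r_j$ with lifetime $2T_j$.

A *route* has a type $(p,u,v)$, with $0\le p\le d$ and $-1\le u,v\le p$. It serves $z_j$ for $j\le p$, $l_j$ for $j\le u$, and $r_j$ for $j\le v$. It also serves $l_*$ if $u\ge0$ and $r_*$ if $v\ge0$. Its cost is

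$$F_p+F_u+F_v+\gamma\,\mathbb 1\{\max(u,v)\ge0\}.\tag{3}$$

We call it a *side route* if $\max(u,v)\ge0$, and a *$j$-visit* if $p\ge j$. The *$j$-pattern* of a $j$-visit is $(\mathbb 1\{u\ge j\},\mathbb 1\{v\ge j\})$. Its *$j$-mode* is the sum of these two entries modulo 2.

*Case (a).* Let $C_I$ be the cost of the cheapest route serving $I$. By (3), this is a positive combination of functions $\mathbb 1\{I\cap S\ne\emptyset\}$. It is therefore monotone and submodular.

*Case (b).* Place the depot at the origin, $z_0$ at $(0,1)$, and $z_j$ at $(0,F_j+\gamma)$ for $j\ge1$. Place $l_j$ at $(-F_j,F_j+\gamma)$ and $r_j$ at $(F_j,F_j+\gamma)$. The bulk items share the locations of $l_0$ and $r_0$.

Let $C_I$ be half the length of a shortest rectilinear tour through $I$ and the depot. This is at least the width plus the height of their bounding box. Hence it is at least the cost in case (a).

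*Case (c).* For $1\le j\le d$ and $\sigma\in\{0,1\}$, add a set $Y_{j,\sigma}$ of $R$ small items with lifetime $T_j$. A route serves all of $Y_{j,\sigma}$ if it is a $j$-visit with $j$-mode $1-\sigma$. Failing that, it may serve any one item of $Y_{j,\sigma}$ if it is a $(j-1)$-visit with $(j-1)$-mode $\sigma$. Other routes serve none of this set.

Let $C_I$ be the minimum total cost of routes covering $I$. This function is monotone and subadditive.

### 3.2 A Seasonal Schedule

Put $J_0=2(d+1)+3\gamma/4$.

**Lemma 1.** *In all three cases, $J^*\le J_0+\gamma/100$.*

*Proof.* Alternate two seasons, numbered 0 and 1. Each lasts $\Lambda$, which is a multiple of $2T_d$. At each integer time $t$, let $p$ be the largest $j\le d$ for which $T_j$ divides $t$, and dispatch the following route.

| | $t$ even | $t$ odd |
|---|---|---|
| Season 0 | $(p,p,p)$ | $(p,-1,-1)$ |
| Season 1 | $(p,p,-1)$ | $(p,-1,p)$ |

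Successive multiples of $T_j$ alternate in parity. So, within a season, $z_j$ is served every $T_j$ time units and $l_j,r_j$ every $2T_j$.

In season $\sigma$, every one of these $j$-visits has $j$-mode $\sigma$. In case (c), they therefore serve all of $Y_{j,1-\sigma}$. The $(j-1)$-visits serve the items of $Y_{j,\sigma}$ in rotation, reaching each every $T_j$ time units.

At the start of each season, add two routes of types $(d,d,d)$ and $(d,d,-1)$. Together they serve every small item, so no lifetime is exceeded at a change of season. Small items are filled whenever they are served, which takes at most $\eta$ of a truck.

Each side route in the table also carries $1-\eta$ units of bulk, divided equally if it serves both sides. These routes have average frequency $3/4$, so they meet the bulk demand exactly. Each bulk inventory can be kept at most $3\Lambda/4$.

Under (3), the routes in the table have average cost $J_0$. The two added routes cost at most $9T_d$ per season, or $\gamma/400$ per unit time. Holding costs at most $\frac32h\Lambda=\gamma/400$ per unit time. This proves cases (a) and (c).

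In case (b), drive a one-sided route outward along its side and back along the axis. Drive $(0,0,0)$ in the order $z_0,l_0,r_0$. For $p\ge1$, drive $(p,p,p)$ in the order

$$z_0,l_0,z_1,l_1,\dots,z_{p-1},l_{p-1},\;l_p,z_p,r_p,r_{p-1},\dots,r_0.$$

Every route used then exceeds (3) by at most $\gamma\mathbb 1\{p\ge1\}+\sum_{j=0}^{p-2}F_j$. The bound $9T_d$ still holds for the added routes. The routes in the table incur an extra average cost of at most

$$\frac{\gamma}{R}+\sum_{j=0}^{d-2}\frac{F_j}{T_{j+2}}\le\frac{3d}{2R^2}\le\frac{\gamma}{200}.\qquad\square$$

### 3.3 Schedules with Limited Storage

Costs in case (b) dominate those in case (a), so it suffices to treat (a) and (c). Fix a cyclic schedule with period $P$. Replace each replenishment by the route or routes defining its cost, assigning each delivered item to one of them. All counts and sums below refer to one period.

The interval between consecutive $j$-visits is a *$j$-gap*. Because of $z_j$, its length is at most $T_j$. Its *slack* is $T_j$ minus its length. Let $Z_j$ be the total slack of the $j$-gaps.

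Likewise, gaps between consecutive routes with $u\ge j$ have length at most $2T_j$. Let $Z_j^-$ be their total slack relative to $2T_j$. Define $Z_j^+$ in the same way using $v$, and put

$$W_j=Z_j+\tfrac12(Z_j^-+Z_j^+),\qquad W=\sum_{j=0}^dW_j.$$

Let $U\ge0$ be the sum, over side routes, of one minus the bulk load. There are $\lambda P+U$ side routes and $(P+Z_j)/T_j$ routes with $p\ge j$. There are $(P+Z_j^-)/(2T_j)$ routes with $u\ge j$, and similarly for $v$. By (3), the ordering cost per period is

$$\big(2(d+1)+\gamma\lambda\big)P+W+\gamma U.\tag{4}$$

Call a $j$-gap *defective* if the $j$-patterns at its two ends agree in some entry. Across any other $j$-gap, both entries flip and the $j$-mode is unchanged.

**Lemma 2.** *There are at most $3W_j/T_j$ defective $j$-gaps.*

*Proof.* If both ends have $u\ge j$, the gap contributes at least $T_j$ to $Z_j^-$. If both have $u<j$, then this gap and its two neighbors have total length at most $2T_j$, because of $l_j$. Their total slack is therefore at least $T_j$. The same statements hold for $v$.

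Each slack is counted at most three times in these triples. The number of defective gaps is thus at most $(3Z_j+Z_j^-+Z_j^+)/T_j\le 3W_j/T_j$. $\square$

Let $\sigma_j(t)$ be the $j$-mode of the visit opening the $j$-gap that contains $t$. Cut the cycle at one fixed $j$-visit and at every change of $j$-mode. We call the resulting stretches *$j$-runs*. A run includes its opening route and excludes its closing route. By Lemma 2, there are at most $1+3W_j/T_j$ such runs.

The next lemma ties the fastest level to the slowest.

**Lemma 3.** *The total time $D$ during which $\sigma_0\ne\sigma_d$ is at most $6W/\gamma+F_d$.*

*Proof.* Let $D_j$ be the time during which $\sigma_{j-1}\ne\sigma_j$. Then $D\le\sum_{j=1}^dD_j$.

*Case (a).* Call a $j$-gap *regular* if it is not defective and consists of exactly $R$ gaps of level $j-1$, none of them defective.

Exactly one end of a regular gap has $u\ge j$, and that end also has $u\ge j-1$. The entry $\mathbb 1\{u\ge j-1\}$ flips $R$ times along the gap. Since $R$ is odd, it is zero at the other end. The same holds for $v$. Thus the patterns at levels $j-1$ and $j$ agree at both ends, and $\sigma_{j-1}=\sigma_j$ throughout the gap.

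A $j$-gap with fewer than $R$ subgaps has slack at least $T_{j-1}$. If it has more than $R$, their total slack is at least $T_{j-1}$. Counting the irregular gaps with Lemma 2 gives

$$D_j\le T_j\Big(\frac{3W_j}{T_j}+\frac{3W_{j-1}}{T_{j-1}}+\frac{W_j+W_{j-1}}{T_{j-1}}\Big)\le2RW_j+4RW_{j-1}.$$

Hence $D\le6RW=6W/\gamma$.

*Case (c).* Consider a $j$-run of mode $\sigma$ and duration $\ell$. Each item of $Y_{j,\sigma}$ needs at least $\ell/T_j-1$ deliveries strictly inside it. Within the run, these items can be served only one at a time, by $(j-1)$-visits with $(j-1)$-mode $\sigma$.

There are therefore at least $R(\ell/T_j-1)$ such visits. The $(j-1)$-gaps they open lie in the run and have total length at least $\ell-T_j$ minus their slack. Summing over runs gives $D_j\le T_j+3W_j+W_{j-1}$. Hence $D\le F_d+4W$. $\square$

**Proposition 1.** *If both bulk inventories stay at most $T_d$, the average cost is at least $J_0+\gamma/60$.*

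*Proof.* For a route with $0$-pattern $(\alpha,\beta)$ and $0$-mode $\sigma$, the indicator of being a side route is

$$\frac{1+\sigma}{2}+\frac{\alpha+\beta-1}{2}.$$

The second term has absolute value at most $1/2$ and changes sign across every nondefective $0$-gap.

Take a $d$-run of mode $\sigma$ and duration $\ell$, containing $s$ side routes and $k$ defective $0$-gaps. Let $Z',D',U'$ be its contributions to $Z_0,D,U$. Summing the identity above, and using $T_0=1$, gives

$$\Big|s-\frac{1+\sigma}{2}\ell\Big|\le\frac{1+k}{2}+Z'+\frac{D'}2.$$

The run delivers $s-U'$ units of bulk. The storage bound therefore gives $|s-U'-\lambda\ell|\le2T_d$. For either value of $\sigma$ we have $|(1+\sigma)/2-\lambda|\ge1/5$. Thus

$$\frac\ell5\le2T_d+\frac{1+k}{2}+Z'+\frac{D'}2+U'.$$

Sum over the $d$-runs and apply Lemmas 2 and 3:

$$\begin{aligned}
\frac P5&\le\Big(2T_d+\frac12\Big)\Big(1+\frac{3W_d}{T_d}\Big)+\frac52W_0+\frac{3W}\gamma+\frac{F_d}2+U\\
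&\le\frac{10}{\gamma}(W+\gamma U)+3T_d.
\end{aligned}$$

We may replace the period by any multiple of itself. This scales $P$, $W$, and $U$ equally, so the term $3T_d$ can be dropped. Hence $W+\gamma U\ge\gamma P/50$. By (4), the average cost is at least $J_0-3\gamma\eta/4+\gamma/50\ge J_0+\gamma/60$. $\square$

*Proof of Theorem 2.* Apply the Fact to the instance with limited storage. Proposition 1 gives $J^*(R^d)\ge J_0+\gamma/60$. By Lemma 1, $J^*(R^d)-J^*\ge\gamma/150$ and $J^*\le5d$. $\square$

## 4 Short Cyclic Schedules on a Partition

We first separate items whose ordering costs are far apart, using a version of the shifting technique of Hochbaum and Maass (1985). We then shorten the schedule of each part by sampling pieces of it. Throughout, there are at most $n$ items, and

$$L=L(n,m)=\min\{n,m\}\big(1+|\ln(n/m)|\big).$$

The standard bounds $(a/k)^k\le\binom ak\le(ea/k)^k$, with $k=\min\{n,m\}$, give

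$$L/2\le\ln\binom{n+m}{n}\le2L.\tag{5}$$

Also $n,m\le e^L$. All constants hidden in $O(\cdot)$ in this section are absolute.

### 4.1 Separating Scales

Both steps use the following estimate.

**Lemma 4.** *Given at most $n$ real numbers $y_i$, put*

$$g(s)=\sum_ie^{-|y_i-s|},\qquad\psi_i(s)=\min\{1,g(s)e^{-|y_i-s|}\},\qquad E=\{s:g(s)\le n/m\}.$$

*Then $\mathbb R\setminus E$ has measure at most $2L$, and $\int_E\psi_i\le2L/m$ for every $i$.*

*Proof.* We have $\int\min\{1,ae^{-|s|}\}\,ds=2\phi(a)$, where $\phi(a)=a$ for $a\le1$ and $\phi(a)=1+\ln a$ otherwise. Moreover,

$$L=\max\{n\phi(m/n),\,m\phi(n/m)\}.\tag{6}$$

Outside $E$ we have $\sum_i\min\{1,(m/n)e^{-|y_i-s|}\}\ge1$. On $E$ we have $\psi_i(s)\le\min\{1,(n/m)e^{-|y_i-s|}\}$. Integrating these inequalities proves both claims. $\square$

**Lemma 5.** *A cyclic schedule of average cost $J$ can be split into cyclic schedules on a partition of the items, with total cost at most $(1+2/m)J$, such that $C_i/C_j\le e^{3L}$ within each part.*

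*Proof.* Use Lemma 4 with $y_i=\ln C_i$. Choose $\xi$ uniformly in $[0,L)$. For each integer $k$, let $s_k$ be the least $s$ with $\int_0^s\mathbb 1_E=\xi+kL$. Then $s_k-s_{k-1}\le3L$, and

$$\mathbb E\sum_k\psi_j(s_k)=\frac1L\int_E\psi_j\le\frac2m\qquad\text{for every }j.$$

The parts are the nonempty sets $G_k=\{i:s_{k-1}<y_i\le s_k\}$.

Consider a replenishment of $I$, and let $j\in I$ maximize $C_j$. The delivery to the part containing $j$ costs at most $C_I$. Any other part $G_k$ meeting $I$ has $s_k<y_j$, and

$$\sum_{i\in G_k}C_i\le e^{s_k}g(s_k)\le C_I\,g(s_k)e^{-|y_j-s_k|}.$$

Serve $I\cap G_k$ either together or item by item, whichever is cheaper. This costs at most $C_I\psi_j(s_k)$. Inventories are unchanged, so the expected total cost is at most $(1+2/m)J$. Some $\xi$ achieves this bound. $\square$

### 4.2 Shortening a Schedule

In this subsection $\overline A=1$. Define

$$w_i=\lambda_iC_i,\qquad\theta_i=\min\{\overline X_i/\lambda_i,\;C_i/h_i\}<\infty,\qquad S=\sum_iC_i.$$

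A replenishment with quantities $a_i$ costs at least $\sum_iC_ia_i$. Hence every cyclic schedule has average cost at least $\sum_iw_i$.

The next lemma is a variant of Proposition 1 of Adelman and Klabjan (2005), and it uses their idea of postponing stock to a separate delivery.

**Lemma 6.** *Any cyclic schedule can be changed, at no extra cost, so that the inventory of each item $i$ is at most $1+2\lambda_i\theta_i$.*

*Proof.* Only the case $\theta_i=C_i/h_i$ needs attention. Lower the inventory until its minimum is zero. Suppose it exceeds the bound just after a replenishment at time $t$. Withhold the last unit delivered up to that point, and send it alone at time $t+2\theta_i$.

The new inventory is nonnegative and nowhere larger than before. The change lies between consecutive zeros of the old inventory, so it can be repeated in every period. It saves at least $2h_i\theta_i=2C_i$ and costs at most $C_i$. Only finitely many such changes are possible. $\square$

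**Proposition 2.** *Given a cyclic schedule of average cost $J$, there is one with cost at most $(1+85/m)J$ and length at most $e^{O(L)}S/\min_iC_i$.*

*Proof.* We may assume that the schedule satisfies Lemma 6.

*Choice of scale.* Use Lemma 4 with $y_i=\frac17\ln\theta_i$, and put $\tau_0=(20n)^7m^2S/J$. Every interval of length $3L$ meets $E$ in measure at least $L$. By averaging, there is an $s$ such that

$$\tau:=e^{7s}\in[\tau_0,e^{21L}\tau_0],\qquad\sum_iw_i\psi_i(s)\le2J/m.\tag{7}$$

Write $g=g(s)$, $\psi_i=\psi_i(s)$, and $\rho_i=e^{-|y_i-s|}$.

Call item $i$ *direct* if $\psi_i>1/20$. Otherwise call it *fast* if $\theta_i\le\tau$ and *slow* if $\theta_i>\tau$. Fast items have $\theta_i=\tau\rho_i^7$, and slow items have $\theta_i=\tau\rho_i^{-7}$. For both kinds, $\psi_i=g\rho_i$ and $\rho_i\le\min\{1,g\}$, so

$$(3+g)\rho_i^2\le4\psi_i.\tag{8}$$

For slow items put $\delta_i=\max\{\rho_i,1/(nm)\}$. Then $\sum_i\delta_i\le g+1$.

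*Sampling.* Repeat the schedule until its period $P$ is at least $\tau$. Cut one period into consecutive pieces. End a piece at the first of the following events:

- its duration reaches $\tau$;
- a replenishment brings its total delivery of some slow item $i$ to at least $\lambda_i\tau/\delta_i$;
- the period ends.

There are at most $(1+\sum_i\delta_i)P/\tau+1\le(3+g)P/\tau$ pieces. Their mean duration $\bar t$ therefore satisfies

$$\tau\ge\bar t\ge\frac{\tau}{3+g}\ge\frac{m^2S}{J}.$$

Put $e_i=C_iJ/(m^2S)$. Then $C_i/\bar t\le e_i$ and $\sum_ie_i=J/m^2$.

For each slow item, let $M_i\ge1$ be the least power of two with $M_i\bar t\ge\tau\delta_i^{-5}$. Then $M_i\le2(3+g)\delta_i^{-5}$. Let $M$ be the largest $M_i$, or 1 if there are no slow items.

Draw $M$ pieces independently and uniformly, and join them into a cycle of duration $P'$. We have $\mathbb EP'=M\bar t$, and the expected original cost of these pieces is $JM\bar t$.

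We now restore feasibility item by item. Existing deliveries are only reduced, which cannot raise their cost. By the *added rate* of an item we mean its expected additional cost divided by $M\bar t$.

*Direct items.* Remove the item from all pieces. Replenish it alone at $\lceil P'/\min\{1/\lambda_i,\theta_i\}\rceil$ equally spaced times. This is feasible and costs at most $C_i+(2w_i+C_i/\theta_i)P'$, including holding. Since $\rho_i>1/(20n)$, we have $\theta_i\ge m^2S/J$. The added rate is at most $40w_i\psi_i+2e_i$.

*Fast items.* Begin each piece empty, and supply its original opening inventory by separate trucks. Of this supply and the later deliveries, keep only the earliest units, up to the demand of the piece. The piece then ends empty, and its inventory never exceeds the original one.

By Lemma 6, the new trucks cost at most $2C_i+2w_i\theta_i$ per piece. By (8), the added rate is at most $2e_i+8w_i\psi_i$.

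*Slow items.* Divide the cycle into batches of $M_i$ consecutive pieces, indexed cyclically. Let batch $k$ have duration $t_k$ and contain deliveries of $q_k$ units of item $i$. Begin it with inventory $\lambda_it_k$, and keep only the first $\min\{q_k,\lambda_it_{k+1}\}$ units delivered. At its end, supply the shortfall $(\lambda_it_{k+1}-q_k)^+$ by separate trucks. This gives the required opening inventory for the next batch.

The inventory is nonnegative. By (8), it is at most

$$2\lambda_iM_i\tau\le4(3+g)\rho_i^2\lambda_i\theta_i\le16\psi_i\lambda_i\theta_i\le\overline X_i.$$

Its holding cost is thus at most $16w_i\psi_i$ per unit time.

The demand and the delivery in one random piece both have mean $\lambda_i\bar t$. Both lie in $[0,B]$, where $B=1+\lambda_i\tau/\delta_i$, so both have variance at most $B\lambda_i\bar t$. Put $b=M_i\bar t$. Then $\lambda_it_{k+1}$ and $q_k$ each have mean $\lambda_ib$ and variance at most $B\lambda_ib$. By the triangle inequality, the expected shortfall is at most $2\sqrt{B\lambda_ib}$.

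The new trucks therefore contribute at most

$$\begin{aligned}
\frac{C_i}{b}\big(1+2\sqrt{B\lambda_ib}\big)&\le e_i+2w_i\delta_i^2+2\sqrt{w_ie_i}\\
&\le2w_i\psi_i+\frac{3w_i}{m}+(m+1)e_i
\end{aligned}$$

to the added rate. The last step uses $\delta_i^2\le\psi_i+1/m$ and $2\sqrt{w_ie_i}\le w_i/m+me_i$.

*Conclusion.* By (7), the added rates sum to at most

$$\sum_i\Big(40w_i\psi_i+\frac{3w_i}m+2me_i\Big)\le\frac{85J}m.$$

Let $V$ be the original cost of the sampled pieces plus the cost bounds used above. Each of those bounds includes a term $C_i$, so $V>0$ in every outcome. We have shown that $\mathbb EV\le(1+85/m)J\,\mathbb EP'$. Some outcome therefore has $V\le(1+85/m)JP'$, and in particular $P'>0$.

This outcome is a feasible cyclic schedule of the required cost. Since $M\le8n(nm)^5$, (7) gives $V\le86JM\tau\le e^{O(L)}S$. Every replenishment costs at least $\min_iC_i$, which bounds the length. $\square$

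## 5 Matching Bounds and the Economic Order Quantity

*Proof of Theorem 1.* For the upper bound, note that $J^*>0$, because each item alone has positive optimal cost. The Fact gives a cyclic schedule of cost at most $(1+1/m)J^*$. If $\overline A=\infty$, replace it by the largest load in that schedule. Rescale quantities so that $\overline A=1$.

Apply Lemma 5, and then Proposition 2 to each part. Within a part, $S/\min_iC_i\le ne^{3L}$, so every resulting schedule has length $e^{O(L)}$. The total cost is at most

$$(1+1/m)(1+2/m)(1+85/m)J^*.$$

Using $100m$ in place of $m$ makes this at most $(1+1/m)J^*$. Since $\phi$ is increasing and concave with $\phi(0)=0$, (6) gives $L(n,100m)\le100L(n,m)$. The upper bound follows from (5), and the middle inequality is (2).

For the lower bound, first let $n\le m$. Put

$$d=\min\{\lfloor(n-5)/3\rfloor,\lfloor m/10^4\rfloor\},$$

and let $R$ be the largest odd integer at most $m/(1000d)$. Then $d\ge n/20000$ and $R\ge\max\{9,m/(2000n)\}$, so $5\ln R\ge1+\ln(m/n)$. Theorem 2(a) gives $K(n,m)\ge R^d=e^{\Omega(L)}$.

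If $n>m$, put $d=\lfloor m/1000\rfloor$ and let $R$ be the largest odd integer at most $n/(4d)$. Then $3d+5+2dR\le n$, $d\ge m/2000$, and $\ln R\ge1+\ln(n/m)$. Theorem 2(c) again gives $K(n,m)\ge R^d=e^{\Omega(L)}$. Now apply (5). $\square$

For fixed $n\ge8$ and large $m$, use Theorem 2(b) with $d=\lfloor(n-5)/3\rfloor$ and the largest odd $R\le m/(1000d)$. This gives the planar lower bound $\Omega(m^{\lfloor(n-5)/3\rfloor})$, with a constant depending on $n$.

Finally, the same instances show that the quadratic term in (1) is necessary.

**Corollary 1.** *Let $\overline A=1$. Each statement below holds for arbitrarily large $Q$.*

- *There is an instance with subadditive costs in which every policy within 0.1% of optimal holds, at some time, $\Omega(Q^2)$ units of an item whose economic order quantity is $Q$.*
- *For fixed $d\ge1$, there is a rectilinear planar instance with $3d+5$ items in which every optimal policy holds, at some time, $\Omega(Q^{2d/(d+2)})$ units of such an item.*

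*Proof.* Each bulk item has demand rate $\lambda/2$, ordering cost $2+\gamma$, and holding cost $\Theta(\gamma^2/R^d)$. Its economic order quantity is therefore $Q=\Theta(R^{d/2}/\gamma)$. Only bulk inventories can exceed $R^d$. Let $R\to\infty$ in Theorem 2(c) with $d=1$, and in Theorem 2(b) with the given $d$. $\square$

In particular, with fourteen items in the rectilinear plane, no fixed multiple of the larger of the economic order quantity and the vehicle capacity provides enough storage for optimality in every instance.

## References

Adelman, D. and Klabjan, D. (2005). Duality and existence of optimal policies in generalized joint replenishment. *Mathematics of Operations Research*, **30**, 28–50.

Anily, S. and Federgruen, A. (1990). One warehouse multiple retailer systems with vehicle routing costs. *Management Science*, **36**, 92–114.

Chan, L. M. A., Federgruen, A., and Simchi-Levi, D. (1998). Probabilistic analyses and practical algorithms for inventory-routing models. *Operations Research*, **46**, 96–106.

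Federgruen, A. and Zheng, Y. S. (1992). The joint replenishment problem with general joint cost structures. *Operations Research*, **40**, 384–403.

Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C., and Tolias, T. (2026). Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869.

Harris, F. W. (1913). How many parts to make at once. *Factory, The Magazine of Management*, **10**, 135–136, 152.

Ho, H.-M. and Ouaknine, J. (2015). The cyclic-routing UAV problem is PSPACE-complete. In *Foundations of Software Science and Computation Structures*. Springer.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, **32**, 130–136.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, **31**, 1416–1430.

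Segev, D. (2023). The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment. arXiv:2302.09941.
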